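\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Bfk}{\mathfrak{B}}
\newcommand{\Bfkp}{\mathfrak{B}_+}
\newcommand{\Bfko}{\mathfrak{B}_o}
\newcommand{\Pfk}{\mathfrak{P}}
\newcommand{\Cfk}{\mathfrak{C}}
\newcommand{\Ls}{\mathbb{L}}
\newcommand{\Rs}{\mathbb{R}}
\newcommand{\Ts}{\mathbb{T}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathrm{F}}
\newcommand{\nn}{\nonumber}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
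\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On Exact Covariance and Cepstral Matching for VARMA Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the moment problem in which a spectral factor of an $m$-variate process maximizes the transportation entropy, given its covariances and matricial cepstral coefficients up to lag $n$. The existing theory yields a rational factor that matches the cepstral coefficients only approximately, and we show that its error need not vanish with the regularization parameter. In this paper, we remove the error without raising the order of the model. Whenever the moment equations have any solution, they have a rational one of McMillan degree at most $2nm$ with entropy arbitrarily close to the supremum. Whenever the supremum is attained, it is attained by such a function, and this happens for all attainable data outside an algebraic hypersurface.
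\end{abstract}

\section{Introduction}\label{sec:intro}

Vector-valued Autoregressive Moving-Average (VARMA) models describe multichannel stationary signals by finitely many parameters, which makes them a basic tool in identification and signal processing. Fitting them by maximum likelihood is a nonconvex task. Moment methods offer a convex alternative: one prescribes some statistics of the spectrum and selects the model of largest entropy that reproduces them.

For scalar processes, covariances and cepstral coefficients were used together in \cite{BEL,Enq}. The dual optimum of that problem may lie on the boundary of its domain, and then matching can fail. The remedy of \cite{Enq} is a barrier on the numerator, which yields an interior solution at the cost of an error in the cepstral coefficients. The same compromise appears in the multidimensional theory \cite{RKL} and for generalized cepstral coefficients \cite{ZZ23}.

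For vector-valued processes, Zhu and Zorzi \cite{ZZ} recently introduced matricial cepstral coefficients defined through a spectral factor, together with an entropy derived from the Hellinger distance of \cite{FPR}. Their work is the starting point of ours and, to our knowledge, the strongest result on this problem. Its main theorem again places a barrier on the numerator. It produces a factor $Q^{-1}P$, with $P$ and $Q$ positive definite trigonometric polynomials of degree $n$, that has the right covariances and perturbed cepstral coefficients. It does not decide whether exact matching is possible, or whether the entropy has a maximizer.

Exact matching is classical in a related setting, where a causal filter must reproduce given Markov parameters and covariances \cite{MR,Ino,AS}. Those constructions concern data generated by a causal factor, and they do not maximize the present entropy.

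We answer both questions. The idea is to let $P$ be indefinite and to add to it a small \emph{skew-Hermitian} term:
\begin{equation}\label{model}
W=Q^{-1}\Big(P+\frac{\eps}{2}(z-z^{-1})I\Big).
\end{equation}
This term keeps $Q$ nonsingular. Since it belongs to the model, it causes no mismatch. Our results are the following.
\begin{itemize}
\item For each $\eps>0$, the models \eqref{model} parametrize the whole interior of the set of attainable data by an analytic diffeomorphism. The exact match is found by a strictly convex program and is optimal up to $O(\eps)$. For unattainable cepstral data, the error can be brought arbitrarily close to its infimum (Theorem~\ref{thm1}).
\item All attainable data, including those on the boundary, are matched by a rational factor of degree at most $2nm$. If the entropy has a maximizer, it has one of this kind (Theorem~\ref{thm2}).
\item A maximizer exists for all attainable data outside an algebraic hypersurface (Theorem~\ref{thm3}).
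\end{itemize}

The paper proceeds as follows. Sec.~\ref{sec:problem} sets up the moment problem. Sec.~\ref{sec:reg} analyzes the new regularized dual problem. Sec.~\ref{sec:limit} removes the regularization, and Sec.~\ref{sec:generic} proves generic solvability. Sec.~\ref{sec:est} shows that data computed from a periodogram can always be matched. Sec.~\ref{sec:ex} gives examples on the sharpness of the results, and Sec.~\ref{sec:concl} draws conclusions.

{\em Notation.} We fix $m,n\geq1$, put $z=e^{i\vartheta}$ with $\vartheta\in\Ts=\Rs/2\pi\mathbb Z$, and write $\int f$ for the mean of $f$ over $\Ts$. For matrix or vector functions, $\ip XY=\mathrm{Re}\tr\int XY^*$ and $\|X\|^2=\ip XX$; the pointwise Frobenius norm is $\|\cdot\|_\F$. The real Hilbert space $\Ls$ consists of the square-integrable $m\times m$ functions with real Fourier coefficients, i.e., with $W(\bar z)=\overline{W(z)}$. Its subspace $\Bfk$ consists of the Hermitian trigonometric polynomials of degree at most $n$. We set
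\begin{gather*}
\Bfko=\Big\{P\in\Bfk:\int P=0\Big\},\qquad \Pfk=I+\Bfko,\\
\Bfkp=\{Q\in\Bfk:Q>0\text{ on }\Ts\}.
\end{gather*}
The orthogonal projections onto $\Bfk$ and $\Bfko$ are $\Gamma$ and $\Gamma_o$; they extend to integrable functions. Finally, $\Uc$ is the space of vectors $\sum_{k=0}^n u_kz^{-k}$ with $u_k\in\Rs^m$, and $\ri$ denotes relative interior.

\section{The moment problem}\label{sec:problem}

Given real matrices $R_0=R_0^T,R_1,\dots,R_n$ and $C_1,\dots,C_n$, consider the following problem over square-integrable $W$:
\begin{align}
&\max_W\ H(W):=\tr\int (W+W^*)\nn\\
&\text{ s.t. }\int e^{i\vartheta k}WW^*=R_k,\quad k=0,\dots,n,\label{primal}\\
&\phantom{\text{ s.t. }}\frac12\int e^{i\vartheta k}(W+W^*)=C_k,\quad k=1,\dots,n.\nn
\end{align}
This is the problem whose dual is studied in \cite{ZZ}. The spectral density is $\Phi=WW^*$, the $C_k$ are its $W$-cepstral coefficients, and ``entropy'' will always mean $H(W)$.

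We collect the data in $D=(R,C)\in\Bfk\times\Bfko$, where $R=\sum_{|k|\le n}R_kz^{-k}$ with $R_{-k}=R_k^T$, and similarly for $C$ with $C_0=0$. The constraints then read
\[
\Mc(W):=\big(\Gamma(WW^*),\Gamma_oW\big)=D.
\]
On $\Pfk\times\Bfkp$ the dual function is
\[
J(P,Q)=\tr\int Q^{-1}P^2+\ip QR-2\ip PC.
\]
The \emph{feasibility assumption} of \cite{ZZ} is that the $R_k$ are the covariances of a spectral density that is positive definite on an open interval. Under it, \cite[Thm.~1]{ZZ} states that for $\tau>0$ the function $J+\tau\tr\int P^{-1}$ has a unique minimizer with $P,Q>0$. The stationarity conditions of this convex function are
\begin{equation}\label{ZZthm}
\Mc(Q^{-1}P)=(R,C+E),\qquad E=\frac\tau2\,\Gamma_o(P^{-2}).
\end{equation}
The factor $\tau$ does not make $E$ small, because $P$ depends on $\tau$; see Sec.~\ref{ex:error}.

We shall use three classical facts.

\begin{enumerate}[(F1)]
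\item (Fej\'er--Riesz \cite{DR}.) Every $Q\in\Bfk$ with $Q\geq0$ on $\Ts$ is a finite sum $\sum_j u_ju_j^*$ with $u_j\in\Uc$.
\item (Lyapunov \cite[Thm.~5.5]{Rud}.) A nonatomic measure with values in $\Rs^p$ has convex range.
\item (Kronecker \cite{Kai}.) For $W=\sum_k W_kz^{-k}\in\Ls$, let $\deg W$ be the sum of the ranks of the block Hankel matrices $[W_{j+k-1}]_{j,k\ge1}$ and $[W_{1-j-k}]_{j,k\ge1}$. It is finite exactly when $W$ is rational, and then it is the McMillan degree.
\end{enumerate}
A rational element of $\Ls$ has no pole on the unit circle. Since ranks are detected by finite minors, $\{W:\deg W\le 2nm\}$ is weakly closed. This set contains \eqref{model} for $(P,Q)\in\Pfk\times\Bfkp$, because \eqref{model} is a left fraction of two $m\times m$ polynomial matrices of degree at most $2n$.

\begin{lemma}\label{lem:convex}
For $W',W''\in\Ls$, every convex combination of $(\Mc,H)(W')$ and $(\Mc,H)(W'')$ equals $(\Mc,H)(W)$ for some $W\in\Ls$ that agrees at each point with $W'$ or $W''$. Moreover, every value of $H$ that is feasible in \eqref{primal} is taken by a feasible element of $\Ls$.
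\end{lemma}

\begin{proof}
On $\Ls$, the coordinates of $(\Mc,H)$ are integrals over $(0,\pi)$. Use (F2) to split this interval between $W'$ and $W''$, and extend by symmetry. If a complex function $W$ is feasible, let $W',W''\in\Ls$ agree with it on $(0,\pi)$ and on $(-\pi,0)$, respectively. Then $(\Mc,H)(W)$ is the average of the values at $W'$ and $W''$, and the first claim applies.
\end{proof}

From now on we work in $\Ls$. The set of \emph{attainable data}
\[
\Fc:=\Mc(\Ls)
\]
is convex, and we denote its interior by $\Dc$.

Problem \eqref{primal} is not convex, so we also need its relaxation. For $Z\in\Bfk$, write $Z\succeq0$ if $\ip{uu^*}Z\geq0$ for all $u\in\Uc$. By (F1), this means that $\ip QZ\ge0$ for all $Q\geq0$ in $\Bfk$. As $\Bfkp$ is open,
\begin{equation}\label{zero}
Z\succeq0,\quad Q\in\Bfkp,\quad \ip QZ=0\quad\Longrightarrow\quad Z=0.
\end{equation}
For $D\in\Fc$, put
\begin{align*}
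\Wc(D)&=\{W\in\Ls:\ \Gamma(WW^*)\preceq R,\ \Gamma_oW=C\},\\
V(D)&=\max\{H(W):W\in\Wc(D)\}.
\end{align*}
Since $\ip{uu^*}{WW^*}=\|W^*u\|^2$, the set of pairs $(D,W)$ with $W\in\Wc(D)$ is convex, and $\Wc(D)$ is closed. Its elements satisfy $\|W\|^2\le\tr R_0$. Hence the maximum exists and $V$ is concave. We call the points where it is attained \emph{relaxed maximizers}, and we call $Z=R-\Gamma(WW^*)$ the \emph{defect} of $W$. The defect plays the role of the singular measure in \cite{RKL}.

\begin{lemma}\label{lem:lagr}
For $P,Q\in\Bfk$, let $\ell_{P,Q}(W)=2\ip PW-\ip Q{WW^*}$.
\begin{enumerate}[(a)]
\item If $\Pi\in\Ls$ is pointwise an orthogonal projector and $\ell_{P,Q}$ is bounded above on $W+\Pi\Ls$, then $\Pi Q\Pi\geq0$ a.e.
\item $W$ maximizes $\ell_{P,Q}$ on $\Ls$ if and only if $Q\geq0$ and $QW=P$.
\item If $(P,Q)\in\Pfk\times\Bfkp$ and $W\in\Wc(D)$ has defect $Z$, then
\begin{equation}\label{gap}
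\begin{split}
J(P,Q)-H(W)={}&\|Q^{1/2}(W-Q^{-1}P)\|^2\\&+\ip QZ.
\end{split}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X\in\Pi\Ls$ be the pointwise projector onto the negative eigenspace of $\Pi Q\Pi$. Unless $X=0$, the quadratic function $t\mapsto\ell_{P,Q}(W+tX)$ has a positive leading coefficient. This gives (a). If $Q\geq0$, then $\ell_{P,Q}$ is concave with gradient $2(P-QW)$, which gives (b). For (c), expand the square and use $2\ip PW=H(W)+2\ip PC$.
\end{proof}

\section{Regularized dual problem}\label{sec:reg}

Let
\[
S:=\tfrac12(z-z^{-1})I=i\sin\vartheta\,I\in\Ls.
\]
For $\eps>0$ and $\rho\geq0$ we consider
\begin{equation}\label{dual}
\min\{J_{\eps,\rho}(P,Q):\ P\in\Pfk,\ Q\in\Bfkp\},
\end{equation}
where
\[
J_{\eps,\rho}=J+\eps^2\tr\int\sin^2\!\vartheta\;Q^{-1}+\rho\|P-I\|^2.
\]
The main case is $\rho=0$. A positive $\rho$ serves only to handle data outside $\Dc$. Put
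\begin{equation}\label{NW}
N=P+\eps S,\qquad W=Q^{-1}N.
\end{equation}
Because $S$ is scalar and skew-Hermitian,
\begin{equation}\label{NN}
NN^*=P^2+\eps^2\sin^2\!\vartheta\;I.
\end{equation}
Thus the nonlinear part of $J_{\eps,0}$ is $\tr\int N^*Q^{-1}N$. For fixed $P$, this is the Hellinger dual functional of \cite{FPR} with prior $NN^*$.

The added term can stay bounded as $Q$ becomes singular. As in \cite{BGL}, it is the slope that keeps the minimizer away from the boundary. We need a quantitative form of this fact.

\begin{lemma}\label{lem:barrier}
For each $\kappa>0$ there is $c>0$ with the following property. Let $M\geq0$ be a $C^2$ matrix function on $\Ts$ that is invertible a.e. If $\|M''\|_\F\le\kappa$ on $\Ts$ and $\|M^{-1}S\|^2\le\kappa$, then $M\geq cI$ on $\Ts$.
\end{lemma}

\begin{proof}
Let $\lambda\ge0$ be the least eigenvalue of $M$ over $\Ts$, attained at $\vartheta_0$ with a unit eigenvector $y$. Take any $h\in(0,1]$ with $h^2\geq\lambda$. The function $y^*My$ has a minimum at $\vartheta_0$, so it is at most $(1+\kappa)h^2$ for $|\vartheta-\vartheta_0|\le h$. Moreover, $\|M^{-1}\|_\F\geq1/(y^*My)$ and
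\[
\int_{\vartheta_0-h}^{\vartheta_0+h}\sin^2\!\vartheta\,\mathrm d\vartheta\geq h-\tfrac12\sin2h\geq\tfrac12h^3.
\]
Hence $\kappa\geq[4\pi(1+\kappa)^2h]^{-1}$. Since $h$ was arbitrary, $\sqrt\lambda\geq\min\{1,[4\pi\kappa(1+\kappa)^2]^{-1}\}$.
\end{proof}

\begin{proposition}\label{prop:hess}
The function $J_{\eps,\rho}$ is real analytic on $\Pfk\times\Bfkp$, with positive definite Hessian. With $W$ as in \eqref{NW},
\begin{equation}\label{grad}
\begin{aligned}
\nabla_PJ_{\eps,\rho}&=2(\Gamma_oW-C)+2\rho(P-I),\\
\nabla_QJ_{\eps,\rho}&=R-\Gamma(WW^*).
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
Analyticity follows from that of matrix inversion. The first variation of $\tr\int N^*Q^{-1}N$ is $2\ip{\delta P}W-\ip{\delta Q}{WW^*}$, which gives \eqref{grad}. Half the second variation of $J_{\eps,\rho}$ is
\begin{multline*}
\|Q^{-1/2}(\delta P-\delta Q\,Q^{-1}P)\|^2\\
+\eps^2\|Q^{-1/2}\delta Q\,Q^{-1}S\|^2+\rho\|\delta P\|^2;
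\end{multline*}
compare \cite[Lemma 1]{ZZ}. If it vanishes, the second term gives $\delta Q=0$, and then the first gives $\delta P=0$.
\end{proof}

\begin{proposition}\label{prop:exist}
Suppose that $D\in\Dc$, or that $\rho>0$ and the feasibility assumption holds. Then \eqref{dual} has a unique solution.
\end{proposition}

\begin{proof}
We first show that the sublevel sets are bounded. Let $D\in\Dc$, and let $D'=(R',C')$ range over a closed ball in $\Dc$ centered at $D$. By \eqref{gap}, the dual function for the data $D'$ is at least $V(D')\geq-2(m\tr R_0')^{1/2}$. Therefore
\[
J(P,Q)\geq\ip Q{R-R'}-2\ip{P-I}{C-C'}-\kappa_1
\]
with $\kappa_1$ independent of $D'$. Maximizing over the ball gives $J\geq\kappa_2\|(P-I,Q)\|-\kappa_1$ with $\kappa_2>0$. In the second case, $\ip QR>0$ for every nonzero $Q\geq0$ in $\Bfk$. By compactness, $\ip QR\geq\kappa_3\|Q\|$ with $\kappa_3>0$, and so
\[
J_{\eps,\rho}\geq\kappa_3\|Q\|-2\ip{P-I}C+\rho\|P-I\|^2.
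\]

It follows that, for each $\eta\in(0,1]$, the function $J_{\eps,\rho}$ has a minimizer on $\{Q\geq\eta I\}$. Its value is at most $J_{\eps,\rho}(I,I)$, so these minimizers are bounded uniformly in $\eta$. At such a point the derivative in the direction $\delta Q=I$ is nonnegative. By \eqref{grad} and \eqref{NN},
\begin{equation}\label{energy}
\tr R_0\geq\|W\|^2=\|Q^{-1}P\|^2+\eps^2\|Q^{-1}S\|^2.
\end{equation}
Bounded subsets of $\Bfk$ are bounded in $C^2$. Lemma~\ref{lem:barrier} thus gives $Q\geq cI$ with $c$ independent of $\eta$. For $\eta<c$ the minimizer is a stationary point, and by strict convexity it is the unique solution of \eqref{dual}.
\end{proof}

\begin{theorem}\label{thm1}
Fix $\eps>0$.
\begin{enumerate}[(a)]
\item For $\rho=0$, Problem \eqref{dual} has a solution if and only if $D\in\Dc$. The solution $(P,Q)$ is unique, and
\[
W_\eps(D):=Q^{-1}(P+\eps S)
\]
satisfies all the constraints in \eqref{primal} exactly. The map $(P,Q)\mapsto\Mc(Q^{-1}(P+\eps S))$ is a real analytic diffeomorphism of $\Pfk\times\Bfkp$ onto $\Dc$.
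\item For $D\in\Dc$, the factor $W_\eps(D)$ maximizes $\ip{I+\eps S}\cdot$ on $\Wc(D)$, and
\begin{equation}\label{loss}
0\le V(D)-H(W_\eps(D))\le\eps\sqrt{\tfrac m2\tr R_0}.
\end{equation}
\item Let the feasibility assumption hold, let $C$ be arbitrary, and let $\rho>0$. The unique solution of \eqref{dual} yields $\Mc(W)=(R,C+E)$ with
\[
\|E\|^2\le e_*^2+4\rho\sqrt{m(1+\eps^2)\tr R_0}.
\]
Here $e_*=\inf\{\|E'\|:(R,C+E')\in\Fc\}$ is the infimal cepstral error over all factors with covariances $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{grad}, the pair $(P,Q)$ solves \eqref{dual} if and only if the map in the statement sends it to $D$. Up to an invertible affine transformation, this map is the gradient of $J_{\eps,0}$. By Proposition~\ref{prop:hess} it is injective and a local analytic diffeomorphism. Its image is open and lies in $\Fc$, hence in $\Dc$. The image contains $\Dc$ by Proposition~\ref{prop:exist}.

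(b) Let $W$ come from a solution of \eqref{dual}, for any $\rho\geq0$. Then $\ip NW=\ip Q{WW^*}=\ip QR$. If $\Gamma(W'W'^*)\preceq R$, expanding the square gives
\begin{equation}\label{vi}
0\le\|Q^{1/2}(W'-W)\|^2\le2\ip N{W-W'}.
\end{equation}
For $\rho=0$ and $W'\in\Wc(D)$ we have $\ip{P-I}{W-W'}=0$, which proves the first claim. Next, \eqref{gap} shows that $V(D)\le J(P,Q)$ and that
\[
J(P,Q)-H(W)=\eps\ip S{\eps Q^{-1}S}.
\]
Now \eqref{loss} follows from \eqref{energy} and $\|S\|^2=m/2$.

(c) By \eqref{grad}, the covariances are matched and $E=-\rho(P-I)$. If $\Mc(W')=(R,C+E')$, then \eqref{vi} yields
\begin{align*}
\ip E{E-E'}&\le\rho\ip{I+\eps S}{W-W'}\\
&\le2\rho\sqrt{m(1+\eps^2)\tr R_0}.
\end{align*}
It remains to use $\|E\|^2-\|E'\|^2\le2\ip E{E-E'}$.
\end{proof}

In particular $\Dc$ is nonempty, so $\Fc\subset\overline\Dc$. The resulting spectrum is
\[
\Phi=Q^{-1}(P^2+\eps^2\sin^2\!\vartheta\;I)Q^{-1}.
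\]
It is positive definite except possibly at $\vartheta=0,\pi$. It has as many free parameters as the spectrum in \cite{ZZ}, and obeys the same degree bound.

\section{Rational maximizers}\label{sec:limit}

We now let $\eps$ tend to zero and let $D$ approach the boundary of $\Dc$. Weak limits preserve the cepstral coefficients and the degree bound, but they may have a nonzero defect. The aim of this section is to show that a defect appears only when it is unavoidable.

For a subspace $\Vc\subset\Uc$, let $\Vc(\vartheta)\subset\mathbb C^m$ be the complex span of the vectors $v(e^{i\vartheta})$, $v\in\Vc$. Its dimension takes its largest value $r$ at all but finitely many points. Define the \emph{saturation}
\[
\Vc^s=\{u\in\Uc:\ u(e^{i\vartheta})\in\Vc(\vartheta)\text{ a.e.}\}.
\]
The next lemma is a version of the minimal basis argument of \cite{For}.

\begin{lemma}\label{lem:sat}
We have $\dim\Vc^s(\vartheta)=r$ for every $\vartheta$. Hence the orthogonal projector onto $\Vc^s(\vartheta)^\perp$ is a smooth element of $\Ls$.
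\end{lemma}

\begin{proof}
The dimension equals $r$ a.e., so it is at most $r$ everywhere. Since $\Vc(-\vartheta)=\overline{\Vc(\vartheta)}$, the complex polynomial vectors in $z^{-1}$ of degree at most $n$ that lie in $\Vc(\vartheta)$ a.e.\ form the space $\Vc^s+i\Vc^s$. Choose $r$ of them that are linearly independent a.e., with the least sum of degrees. Suppose that a nontrivial combination vanishes at a point $\zeta$ of the unit circle. Divide it by $z^{-1}-\zeta^{-1}$, and substitute the quotient for a vector of largest degree occurring in the combination. This preserves independence a.e.\ and lowers the sum, a contradiction.
\end{proof}

The following proposition is the key step. Its proof combines facial reduction \cite{BW} with an invariance property of the subspaces that the reduction produces. The invariance allows us to use Lemma~\ref{lem:barrier} without a constraint qualification.

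\begin{proposition}\label{prop:key}
Let $F\in\Ls$ and $P^\circ\in\Bfk$, let $\Cfk$ be a subspace of $\Bfk$, and put
\[
\Wc=\{W\in\Ls:\ W-F\perp\Cfk,\ \Gamma(WW^*)\preceq\Gamma(FF^*)\}.
\]
If $\hat W$ maximizes $\ip{P^\circ+S}\cdot$ on $\Wc$, then $\Gamma(\hat W\hat W^*)=\Gamma(FF^*)$.
\end{proposition}

\begin{proof}
Define symmetric bilinear forms on $\Uc$ by
\[
\sigma_W(u,v)=\ip{F^*u}{F^*v}-\ip{W^*u}{W^*v}.
\]
The inequality in the definition of $\Wc$ says that $\sigma_W\geq0$.

\emph{Step 1: Reduction.} Call a subspace $\Vc\subset\Uc$ \emph{rigid} if
\begin{enumerate}[(i)]
\item $W^*v=F^*v$ for all $W\in\Wc$ and $v\in\Vc$;
\item $\Vc(\vartheta)$ is invariant under $F(e^{i\vartheta})^*$ for a.e.\ $\vartheta$.
\end{enumerate}
The zero subspace is rigid, and so is the saturation of a rigid subspace. Take a rigid $\Vc$ of maximal dimension, so that $\Vc=\Vc^s$. If $\Vc=\Uc$, then $\Wc=\{F\}$ and we are done. Otherwise, let $\Vc'$ be a complement of $\Vc$ in $\Uc$, and let $\Pi$ be the smooth projector onto $\Vc(\vartheta)^\perp$. By (i) and (ii), each $W\in\Wc$ satisfies
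\begin{equation}\label{inv}
W-F\in\Pi\Ls,\qquad W\Pi=\Pi W\Pi.
\end{equation}
Let $\mathcal T$ be the finite-dimensional span of $\Cfk$ and the functions $uv^*F$ with $u\in\Uc$, $v\in\Vc$. Put
\[
\Ac=\{W\in F+\Pi\Ls:\ W-F\perp\mathcal T\}.
\]
For $W\in F+\Pi\Ls$ and $v\in\Vc$ we have $\sigma_W(v,v)=0$ and $\sigma_W(u,v)=-\ip{uv^*F}{W-F}$. If $\sigma_W\geq0$, the first equality forces $\sigma_W(u,v)=0$. Therefore
\[
\Wc=\{W\in\Ac:\ \sigma_W\geq0\text{ on }\Vc'\}.
\]

\emph{Step 2: Multipliers.} Consider the pairs $(t,\sigma)$, where $\sigma$ is a symmetric form on $\Vc'$, such that
\[
t\le\ip{P^\circ+S}{W-\hat W},\qquad\sigma\le\sigma_W|_{\Vc'}
\]
for some $W\in\Ac$. They form a convex set disjoint from the open cone $\{t>0,\sigma>0\}$. By separation in finite dimension, there are $\lambda\geq0$ and finitely many $u_j\in\Vc'$, with $\lambda$ or some $u_j$ nonzero, such that
\begin{equation}\label{FJ}
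\lambda\ip{P^\circ+S}{W-\hat W}+\sum_j\sigma_W(u_j,u_j)\le0
\end{equation}
for all $W\in\Ac$. Taking $W=\hat W$ shows that $\sigma_{\hat W}(u_j,u_j)=0$ for all $j$. Hence $\hat W$ maximizes the left side of \eqref{FJ} on $\Ac$. With $G=2\sum_ju_ju_j^*$, stationarity gives
\[
\Pi\big[\lambda(P^\circ+S)-G\hat W\big]\in\Pi\mathcal T.
\]
Multiply on the right by $\Pi$. The terms $uv^*F$ disappear, because $v^*F\Pi=0$ by \eqref{inv}. Using \eqref{inv} again, we obtain
\begin{equation}\label{compress}
(\Pi G\Pi)(\hat W\Pi)=\Pi P_1\Pi+\lambda S\Pi
\end{equation}
for some $P_1\in\Bfk$.

\emph{Step 3: $\lambda$ is positive.} Suppose that $\lambda=0$, and let $\Vc_+$ be the span of $\Vc$ and the $u_j$. It is strictly larger than $\Vc$. By \eqref{FJ}, $\|W^*u_j\|=\|F^*u_j\|$ on the convex set $\Wc$, which contains $F$. Strict convexity of the norm gives $W^*u_j=F^*u_j$ on $\Wc$. So $\Vc_+$ satisfies (i).

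The space $\Vc_+(\vartheta)^\perp$ consists of the vectors $y$ with $\Pi y=y$ and $\Pi G\Pi y=0$. For such $y$, we have $\Pi\hat Wy=\hat Wy$ by \eqref{inv}. Since the right side of \eqref{compress} is now Hermitian, we also have
\[
(\Pi G\Pi)\hat Wy=(\hat W\Pi)^*(\Pi G\Pi)y=0.
\]
Thus $\hat W$ leaves $\Vc_+(\vartheta)^\perp$ invariant a.e., and $\hat W^*$ leaves $\Vc_+(\vartheta)$ invariant. On the latter space $\hat W^*=F^*$. Hence $\Vc_+$ is rigid, contrary to maximality.

\emph{Step 4: The defect vanishes.} The function $M=\Pi G\Pi+I-\Pi$ is smooth and positive semidefinite. By \eqref{inv} and \eqref{compress},
\[
M\big[\hat W\Pi+\lambda S(I-\Pi)\big]=\Pi P_1\Pi+\lambda S.
\]
All singular values of the right side are at least $\lambda|\sin\vartheta|$, and the bracket is square integrable. Consequently $M$ is invertible a.e.\ and $\|M^{-1}S\|<\infty$. By Lemma~\ref{lem:barrier}, $M>0$ at every point.

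Let $\{v_k\}$ be a basis of $\Vc$ and put $Q=G+\sum_kv_kv_k^*$. If $y^*Qy=0$ at some point, then $y=\Pi y$ and $y^*My=0$ there, so $y=0$. Hence $Q\in\Bfkp$. The polynomial $Z=\Gamma(FF^*-\hat W\hat W^*)\succeq0$ satisfies
\[
\ip QZ=2\sum_j\sigma_{\hat W}(u_j,u_j)+\sum_k\sigma_{\hat W}(v_k,v_k)=0.
\]
By \eqref{zero}, $Z=0$.
\end{proof}

We also need the following facts of semialgebraic geometry \cite{BCR}. Sets defined by polynomial inequalities and real quantifiers are semialgebraic. A bounded semialgebraic function of $\eps>0$ has a limit at zero. A semialgebraic map on an open set is $C^2$ on a dense open semialgebraic subset. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

\begin{lemma}\label{lem:semi}
The set $\Dc$ and the function $V|_\Dc$ are semialgebraic. So is each Fourier coefficient of $W_\eps(D)$, as a function of $(\eps,D)$.
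\end{lemma}

\begin{proof}
Let $f$ and $q>0$ be scalar trigonometric polynomials with real coefficients and degree at most $d$. Write $q=|a|^2$, where $a$ is a real polynomial of degree at most $d$ without zeros in the closed unit disc. The map $b\mapsto\mathrm{Re}(b\bar a)$ from real polynomials to cosine polynomials, both of degree at most $d$, is injective. Indeed, $\mathrm{Re}(b/a)=0$ on the circle makes $b/a$ an imaginary constant, which is real at $z=0$. Hence the map is onto, and $\mathrm{Re}f=\mathrm{Re}(b\bar a)$ for some $b$. Then $\int f/q=b(0)/a(0)$. This describes $\int f/q$ as a semialgebraic function of $(f,q)$.

By Cramer's rule, the Fourier coefficients of $W$ and $WW^*$ in \eqref{NW} are therefore semialgebraic in $(\eps,P,Q)$. The claims follow from Theorem~\ref{thm1}(a) and from $V(D)=\lim_{\eps\to0}H(W_\eps(D))$.
\end{proof}

\begin{theorem}\label{thm2}
Suppose that the constraints in \eqref{primal} have a solution, i.e., that $D\in\Fc$.
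\begin{enumerate}[(a)]
\item The supremum in \eqref{primal} is $V(D)$. It is approached by real rational factors of degree at most $2nm$ that satisfy all the constraints exactly.
\item If \eqref{primal} has a maximizer, then it has a real rational maximizer of degree at most $2nm$.
\item If $D\in\Dc$, then $W_\eps(D)$ converges weakly, as $\eps\to0$, to a relaxed maximizer $W^\circ$ with $\deg W^\circ\le2nm$. Problem \eqref{primal} has a maximizer if and only if $\|W^\circ\|^2=\tr R_0$. In that case $W^\circ$ is a maximizer and the convergence holds in norm.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $D^1\in\Dc$, with $D^1=D$ if $D\in\Dc$. For $t\in(0,1]$, the point $D^t=(1-t)D+tD^1$ lies in $\Dc$, and
\[
(1-t)\Wc(D)+t\,\Wc(D^1)\subset\Wc(D^t).
\]
Let $\hat W_\eps$ be a weak cluster point of the bounded family $W_\eps(D^t)$ as $t\to0$. Then $\deg\hat W_\eps\le2nm$, and $\hat W_\eps\in\Wc(D)$ by weak lower semicontinuity of $\|W^*u\|$. By the inclusion above and Theorem~\ref{thm1}(b), $\hat W_\eps$ maximizes $\ip{I+\eps S}\cdot$ on $\Wc(D)$. Apply Proposition~\ref{prop:key} with $\Cfk=\Bfko$, $P^\circ=I/\eps$, and any $F$ such that $\Mc(F)=D$. It gives $\Mc(\hat W_\eps)=D$. For every relaxed maximizer $W$,
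\begin{equation}\label{lex}
0\le V(D)-H(\hat W_\eps)\le2\eps\ip S{\hat W_\eps-W},
\end{equation}
and the right side tends to zero with $\eps$.

(b) Let $W^\circ$ be a weak cluster point of $\hat W_\eps$ as $\eps\to0$. Then $\deg W^\circ\le2nm$. By \eqref{lex}, $W^\circ$ is a relaxed maximizer, and it maximizes $\ip S\cdot$ among all relaxed maximizers. If $F\in\Ls$ solves \eqref{primal}, then $H(F)=V(D)$ by (a). The relaxed maximizers therefore form the set $\Wc$ of Proposition~\ref{prop:key} with $\Cfk=\Bfko+\Rs I$. That proposition, with $P^\circ=0$, shows that $W^\circ$ has zero defect.

(c) Here $\hat W_\eps=W_\eps(D)$. Its Fourier coefficients are bounded and semialgebraic in $\eps$, so the whole family converges weakly to $W^\circ$. By the proof of (b), Problem \eqref{primal} has a maximizer exactly when the defect of $W^\circ$ vanishes. By \eqref{zero} with $Q=I$, this means $\|W^\circ\|^2=\tr R_0$. Since $\|W_\eps(D)\|^2=\tr R_0$, the convergence then holds in norm.
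\end{proof}

\section{Generic existence of a maximizer}\label{sec:generic}

We now show that the condition in Theorem~\ref{thm2}(c) almost always holds. This cannot be done by placing the dual optimum in $\Pfk\times\Bfkp$, which can fail on an open set of data (Sec.~\ref{ex:open}). Instead, we prove that the optimal $Q$ generically has \emph{constant rank} on $\Ts$, and that this suffices.

By Lemma~\ref{lem:semi}, there is a dense open semialgebraic set $\Omega\subset\Dc$ on which $V$ is $C^2$ and its Hessian $\nabla^2V$ has locally constant rank. For $D\in\Omega$, define $(P,Q)\in\Pfk\times\Bfk$ by
\begin{equation}\label{dV}
\delta V(D;\delta R,\delta C)=\ip Q{\delta R}-2\ip P{\delta C}.
\end{equation}
These are $C^1$ semialgebraic functions of $D$. The concave function
\[
g(D')=V(D')-\ip Q{R'}+2\ip P{C'}
\]
attains its maximum over $\Fc$ at $D$. Let $\Nc$ be the convex set of its maximizers, and let
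\[
\Gc=\{\Mc(W):\ W\in\Ls,\ QW=P\}.
\]
The set $\Gc$ is convex by Lemma~\ref{lem:convex}. Part (c) of the next lemma is an instance of the generic nondegeneracy of convex programs \cite{BDL,DL}.

\begin{lemma}\label{lem:face}
Let $D\in\Omega$.
\begin{enumerate}[(a)]
\item $Q\geq0$. If $W$ is a relaxed maximizer for some $D'\in\Nc$, with defect $Z$, then $QW=P$ and $\ip QZ=0$.
\item $\Gc\subset\Nc$, and Problem \eqref{primal} has a maximizer for all data in $\Gc$.
\item $D\in\ri\Nc$, and the affine hull of $\Nc$ is $D+\ker\nabla^2V(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $W\in\Ls$ we have $H(W)\le V(\Mc(W))$, and so
\begin{equation}\label{chain}
\ell_{P,Q}(W)\le g(\Mc(W))\le g(D).
\end{equation}
Thus $Q\geq0$ by Lemma~\ref{lem:lagr}(a). For $W$ as in (a), $g(D)=g(D')=\ell_{P,Q}(W)-\ip QZ$. Hence $\ip QZ=0$ and $W$ maximizes $\ell_{P,Q}$, with value $g(D)$. Lemma~\ref{lem:lagr}(b) now gives (a). It also shows that any $W$ with $QW=P$ gives equality throughout \eqref{chain}, which proves (b).

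Near $D$, the set $\Nc$ is a level set of $\nabla V$. By the constant rank theorem, it is locally a $C^1$ manifold with tangent space $\ker\nabla^2V(D)$ at $D$. Being convex, $\Nc$ lies in $D+\ker\nabla^2V(D)$. As the dimensions agree, it contains a neighborhood of $D$ in this affine space.
\end{proof}

\begin{proposition}\label{prop:rank1}
If $D\in\Omega$ and $Q$ has constant rank on $\Ts$, then \eqref{primal} has a maximizer.
\end{proposition}

\begin{proof}
The projector $\Pi$ onto $\ker Q$ is continuous. Let $(P_1,Q_1)\in\Bfko\times\Bfk$, and suppose that
\[
f(D')=2\ip{P_1}{C'}-\ip{Q_1}{R'}
\]
is at most $\gamma$ on $\Gc$. Since $f\circ\Mc=\ell_{P_1,Q_1}$, Lemma~\ref{lem:lagr}(a) and continuity give $\Pi Q_1\Pi\geq0$ everywhere. For $\eta>0$, the form $Q_1+\eta I$ is then positive definite on $\ker Q$ at every point. By compactness, $Q_1+\eta I+tQ\in\Bfkp$ for large $t$.

Write $D'\in\Nc$ as $\Mc(W)+(Z,0)$, as in Lemma~\ref{lem:face}(a). Since $\ip QZ=0$, we get $\ip{Q_1+\eta I}Z\geq0$ for all $\eta>0$. Hence
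\[
f(D')=f(\Mc(W))-\ip{Q_1}Z\le\gamma.
\]
Every closed half-space containing $\Gc$ thus contains $\Nc$, so $\Gc\subset\Nc\subset\overline\Gc$. Convex sets with the same closure have the same relative interior. Therefore $D\in\ri\Nc\subset\Gc$, and Lemma~\ref{lem:face}(b) applies.
\end{proof}

\begin{proposition}\label{prop:rank2}
The set $\Omega_1$ of all $D\in\Omega$ for which the rank of $Q$ is not constant on $\Ts$ is semialgebraic and has empty interior.
\end{proposition}

\begin{proof}
The set is semialgebraic because $D\mapsto Q$ is. Suppose that it has an interior point. Select semialgebraically a point $\zeta=\zeta(D)$ of the unit circle where the rank of $Q$ is below its maximum $r$. Let $K=K(D)$ be the orthogonal projector onto $\ker Q(\zeta)$. Both maps are $C^1$ on a nonempty open subset of $\Omega_1$, in which we fix $D$. We derive a restriction on the derivative of $D\mapsto P$, and then find a direction that violates it.

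\emph{Step 1: The restriction.} The relaxed maximizer $W^\circ$ of Theorem~\ref{thm2}(c) is rational, hence smooth on $\Ts$. By Lemma~\ref{lem:face}(a), $P=QW^\circ=(W^\circ)^*Q$ everywhere. At $\zeta$ this gives $PK=KP=0$. It also gives $QW^\circ K=0$, that is, $W^\circ K=KW^\circ K$. For fixed $K$, the function $KQK\geq0$ vanishes at $\zeta$, so $K(\partial_\vartheta Q)K=0$ there. Consequently, at $\zeta$,
\[
K(\partial_\vartheta P)K=K(\partial_\vartheta Q)W^\circ K+KQ(\partial_\vartheta W^\circ)K=0.
\]
The identity $KP(\zeta)K=0$ holds for all nearby data. Differentiate it in any direction $\dot D$. The terms involving $\dot K$ and $\dot\zeta$ vanish by what we have just shown, and so
\begin{equation}\label{restr}
K\dot P(\zeta)K=0.
\end{equation}

\emph{Step 2: Available directions.} Write $Q=\sum_ju_ju_j^*$ by (F1), and let $\Vc$ be the span of the $u_j$. Then $\Vc(\vartheta)$ is the range of $Q(e^{i\vartheta})$. For $u\in\Vc^s$, put $X=-\frac12\int uu^*$ and
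\[
P_1=uu^*+XP+PX,\qquad Q_1=XQ+QX.
\]
Then $Q_1\in\Bfk$, and $P_1\in\Bfko$ because $\int P=I$. We claim that $f(D')=2\ip{P_1}{C'}-\ip{Q_1}{R'}$ is constant on $\Nc$.

Write $D'=\Mc(W)+(Z,0)$ as in Lemma~\ref{lem:face}(a). The nonnegative function $t\mapsto\ip{(I+tX)Q(I+tX)}Z$ vanishes at $t=0$, so $\ip{Q_1}Z=0$. From $QW=P$ we get $\ip{Q_1}{WW^*}=2\ip{XP}W$. Therefore
\[
f(D')=2\ip{uu^*+PX}W.
\]
The columns of $uu^*+PX$ lie in the range of $Q$ a.e., while two solutions of $QW=P$ differ by a function with columns in $\ker Q$. This proves the claim.

By Lemma~\ref{lem:face}(c), the vector $(Q_1,-2P_1)$ is orthogonal to $\ker\nabla^2V(D)$. Since the Hessian is symmetric, this vector lies in its range. In view of \eqref{dV}, some direction $\dot D$ has $\dot P=P_1$.

\emph{Step 3: Contradiction.} Since $P(\zeta)K=KP(\zeta)=0$, condition \eqref{restr} for this direction reads $Ku(\zeta)=0$. Thus $u(\zeta)$ lies in the range of $Q(\zeta)$ for all $u\in\Vc^s$. These vectors span a space of dimension $r$ by Lemma~\ref{lem:sat}, whereas $Q(\zeta)$ has rank less than $r$.
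\end{proof}

\begin{theorem}\label{thm3}
For all $m,n\geq1$ there is a nonzero polynomial $\chi$ in the entries of the data with the following property. If $D\in\Fc$ and $\chi(D)\neq0$, then $D\in\Dc$, and as $\eps\to0$ the factors $W_\eps(D)$ converge in norm to a real rational $W^\circ$ of degree at most $2nm$. This factor matches the covariances and the cepstral coefficients exactly, and it is a global maximizer of \eqref{primal}.

If $m=1$, the maximizer is moreover unique and equals $P/Q$ for some $(P,Q)\in\Pfk\times\Bfkp$.
\end{theorem}

\begin{proof}
The sets $\overline\Dc\setminus\Omega$ and $\Omega_1$ are semialgebraic with empty interior. Let $\chi\ne0$ vanish on both. If $D\in\Fc$ and $\chi(D)\neq0$, then $D\in\Omega\setminus\Omega_1$. Proposition~\ref{prop:rank1} and Theorem~\ref{thm2}(c) give the first assertion. For $m=1$, the relation $QW^\circ=P\neq0$ shows that $Q\neq0$. Having constant rank, $Q$ belongs to $\Bfkp$. Uniqueness then follows from \eqref{gap}, which holds for complex feasible functions as well.
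\end{proof}

\section{Spectral estimation}\label{sec:est}

In the estimator of \cite{ZZ}, one forms a truncated periodogram $\hat\Phi$, assumed positive definite a.e., chooses a spectral factor $\hat W$, and uses the data $\Mc(\hat W)$. To apply Theorem~\ref{thm1}(a), we need these data to lie in $\Dc$.

\begin{proposition}\label{prop:data}
Let $W\in\Ls$. Then $\Mc(W)\in\Dc$ in each of the following cases.
\begin{enumerate}[(a)]
\item For a.e.\ $\vartheta$, the matrix $W(e^{i\vartheta})$ has no eigenvalue in $(-\infty,0]$.
\item $W$ is rational with all its poles in the open unit disc, and $W(\infty)$ has no eigenvalue in $(-\infty,0]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Otherwise $\Fc$ has a supporting hyperplane at $\Mc(W)$. So $W$ maximizes $\ell_{P,Q}$ for a nonzero pair $(P,Q)\in\Bfko\times\Bfk$. By Lemma~\ref{lem:lagr}(b), $Q\geq0$ and $QW=P=W^*Q$. In particular $Q\neq0$.

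By \cite[Thm.~2]{BF}, $Q=A^*A$ for a real rational $A$ with a right inverse $B$, both analytic for $|z|>1$, including infinity. Put $M=AWB$. Multiplying $A^*AW=W^*A^*A$ on the left by $B^*$ gives $AW=M^*A$. Multiplying this on the right by $B$ gives $M=M^*$. Hence, a.e.\ on the circle,
\[
AW=MA,\qquad P=A^*MA.
\]
As $A$ has full row rank, the eigenvalues of $M$ are real eigenvalues of $W$. In case (a), it follows that $M>0$ a.e.

In case (b), $M$ is rational and analytic for $|z|>1$. It is bounded on the circle, because it is Hermitian with bounded eigenvalues. It is analytic for $|z|<1$, because $M(z)=M(z^{-1})^T$. Thus $M$ is constant, and evaluating $AW=MA$ at infinity gives $M>0$.

In both cases $\tr\int P>0$, which contradicts $P\in\Bfko$.
\end{proof}

Case (b) covers the minimum phase factor of $\hat\Phi$, normalized so that $\hat W(\infty)$ is triangular with positive diagonal. Case (a) covers the pointwise Cholesky factor and $\hat\Phi^{1/2}$. It also covers every updated factor in the alternating scheme of \cite[Sec.~V]{ZZ}. Indeed, such a factor has the form $P^{-1}(P\hat\Phi P)^{1/2}$ with $P>0$, and so it has positive eigenvalues. For all these choices, and for every sample size, \eqref{dual} with $\rho=0$ returns a model with no matching error.

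\section{Examples}\label{sec:ex}

\subsection{The error in \eqref{ZZthm} need not vanish}\label{ex:error}

Let $m=n=1$, and take the data of the minimum phase filter
\[
w(z)=1+\tfrac1{10}z^{-1}+\tfrac25z^{-3}-\tfrac25z^{-4}.
\]
Then $R_1=-3/50$ and $C_1=1/20$. The solution $p/q$ of \eqref{ZZthm} is a positive, linear fractional, and hence monotone function of $\cos\vartheta$. Since $\int(p/q)^2\cos\vartheta=R_1<0$, it is decreasing. Thus $C_1+E_1=\int(p/q)\cos\vartheta<0$, that is,
\[
E_1<-1/20\quad\text{for every }\tau>0.
\]
The fitted coefficient has the wrong sign. The same argument applies on the whole open set where $R_1<0<C_1$.

For general $m$ and $n$, take the data of $w(z^n)I$. The pair $(p(z^n)I,q(z^n)I)$ satisfies \eqref{ZZthm}, so it is the solution of \cite{ZZ}, and the same error occurs at lag $n$. By Proposition~\ref{prop:data}(b), Theorem~\ref{thm1} matches these data exactly.

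\subsection{The degree bound and the exceptional set}

For $P=I$ and $Q=(2+\cos n\vartheta)I$, identity \eqref{gap} shows that $Q^{-1}$ is the only maximizer for its own data. Its degree is $2nm$, so the bound in Theorem~\ref{thm2}(b) is sharp.

Next, let $0<\beta<1$, $R=(1+2\beta\cos n\vartheta)I$ and $C=0$. These are the data of
\[
i\,\mathrm{sign}(\sin\vartheta)\frac{\sqrt{1-\beta^2}}{|1-\beta z^n|}\,I,
\]
and they lie in $\Dc$ by Proposition~\ref{prop:data}(a). Put $\omega=1-\cos n\vartheta$. For $W\in\Wc(D)$,
\[
H(W)=2\ip{\sqrt\omega\,I}{\sqrt\omega\,W}\le2m\sqrt{1-\beta},
\]
with equality only for $W=\sqrt{1-\beta}\,I$. This function belongs to $\Wc(D)$, with defect $\beta(1+2\cos n\vartheta)I\neq0$. By Theorem~\ref{thm2}(a), Problem \eqref{primal} has no maximizer. So exceptional data exist for all $m$ and $n$. For $m=n=1$, scaling shows that they fill an open subset of the plane $C_1=0$. Hence the hypersurface in Theorem~\ref{thm3} cannot in general be replaced by a set of lower dimension.

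\subsection{Hermitian numerators do not suffice}\label{ex:open}

By Theorem~\ref{thm3}, for $m=1$ and generic data it is enough to let $P$ be indefinite. We show that, for $m=2$ and $n=1$, there is an open set of data that no factor $Q^{-1}P$ with $(P,Q)\in\Pfk\times\Bfkp$ can match.

Let $a=(1,z^{-1})^T$ and $b=(1,-z^{-1})^T$. Let $\Gc_0$ be the set of data of all $W\in\Ls$ with $W^*a=a$, that is, $W=I+bx^*$. It is convex by Lemma~\ref{lem:convex}. For $D\in\Gc_0$ and $W\in\Wc(D)$,
\[
H(W)+2\ip{aa^*}C=2\ip{W^*a}a\le4,
\]
with equality if $W^*a=a$. A point $D\in\ri\Gc_0$ is the midpoint of the data of two distinct such factors. Their average is a relaxed maximizer for $D$ with nonzero defect. By \eqref{gap} and \eqref{zero}, this is impossible if $D=\Mc(Q^{-1}P)$. Thus no point of $\ri\Gc_0$ is matched.

We next find the affine hull of $\Gc_0$. For $(P_1,Q_1)\in\Bfko\times\Bfk$, the value $\ell_{P_1,Q_1}(I+bx^*)$ is independent of $x$ if and only if
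\[
(P_1-Q_1)b=0,\qquad b^*Q_1b=0.
\]
The first condition gives $P_1-Q_1=c\,aa^*$, where $c$ is constant because $c$, $cz$ and $cz^{-1}$ all have degree at most one. The second then becomes $b^*P_1b=0$. Comparing coefficients shows that $P_1$ is a multiple of $\Sigma=\cos\vartheta\,\diag(1,-1)$. Hence $\Gc_0$ has codimension two, and its affine hull is given by
\[
f_1:=\ip{aa^*}R=2,\qquad f_2:=\ip\Sigma{2C-R}=0.
\]

Finally, let $O_\alpha$ be the rotation by the angle $\alpha$, and let $t>0$. The transformations $W\mapsto tO_\alpha WO_\alpha^T$ preserve the class of factors $Q^{-1}P$ and act linearly on the data. Along the orbit of $W=I+bb^*$ we have $f_2=(2t-4t^2)\sin2\alpha$, and $f_1=2t^2$ when $\alpha=0$. The Jacobian determinant of $(f_1,f_2)$ at $(t,\alpha)=(1,0)$ is thus $-16$. By continuity, it is also nonzero for the orbit of some nearby point of $\ri\Gc_0$. By the inverse function theorem, the orbits of $\ri\Gc_0$ cover an open subset of $\Dc$, and no point of this subset is matched.

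\section{Conclusions}\label{sec:concl}

A skew-Hermitian term in the numerator turns the approximate cepstral matching of \cite{ZZ} into exact matching, while keeping the order of the model and the strict convexity of the dual problem. Its vanishing limit solves the original Maximum Entropy problem whenever that problem has a maximizer, which is the case for all attainable data outside a hypersurface.

Two questions remain open. Our proof does not give the polynomial $\chi$ explicitly, and it would be useful to describe the exceptional data directly. We have also not studied the statistical or numerical performance of the estimator, in particular the choice of $\eps$ as a function of the sample size.

\end{document}
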